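# What Large Random Automata Learn First: A Staircase for the Universal Regular Kernel

Claude

*Autonomous unpublished manuscript*

## Abstract

The kernel of Kontorovich and Nadler compares two strings by counting the automata with at most $n$ states that accept both. It separates every regular language once $n$ is large. We ask in what order it learns these languages, and determine the order for long random strings over $k\ge2$ letters.

With $n^\kappa$ examples, where $r<\kappa<r+1$, kernel regression converges to the projection of the target onto an explicit space $V_r$ that does not depend on $n$. Every regular language therefore has an integer sample exponent. The exponent is at most $1$ exactly when the minimal automaton is synchronizing. It is at most $k+1$ for every star-free language, however large, while counting modulo $d$ has exponent $(k-1)d+1$.

The same estimates give the distribution-free margin of every nontrivial group language up to logarithmic factors. Its square is of order $n^{-(k-1)n_0-1}$, where $n_0$ is the least number of states at which the language becomes separable.

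**Keywords:** regular language, random automaton, kernel regression, learning curve, margin

## 1. Introduction

We first explain the question, then describe the answer and its relation to earlier work.

### 1.1 Background

Kontorovich (2007) and Kontorovich and Nadler (2009) proposed learning a regular language as a weighted vote of deterministic finite automata (DFAs). Every DFA with at most $n$ states is a feature, and the resulting kernel is approximated by sampling. Each regular language $L$ becomes linearly separable at some size $n_0(L)$, and their generalization bounds depend on the margin at that size.

The learner does not know $n_0(L)$ and may use much larger automata. All small targets are then separable, and their difficulty depends on how the kernel weights them. Two experiments of Kontorovich and Nadler raise this issue. A language defined by its first two letters was learned better than chance from strings of mean length 100. Also, unregularized least squares performed about as well as the support vector machine, a finding they left unexplained.

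For inner-product kernels on high-dimensional spheres, the corresponding question has a well-known answer: regression learns polynomials one degree at a time (Ghorbani et al., 2021). Mei et al. (2022) extended this staircase to kernels whose eigenfunctions satisfy hypercontractivity and concentration conditions. These are the closest results to ours. We borrow their idea that the high-order part of a kernel acts as a ridge penalty; see also Liang and Rakhlin (2020) and Bartlett et al. (2020). To identify what is learned, however, those theorems need the eigenfunctions, which are not known for the automaton kernel.

Among sequence models, recurrent networks with small random weights are known to favor recent letters (Tiňo et al., 2004), and Mohri (2026) studies approximation by random weighted automata. We know of no earlier learning curve, or sharp margin asymptotics, for a fixed language under the DFA kernel.

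### 1.2 Learning Languages Level by Level

Fix a regular language and let $n\to\infty$. We show that the sample size at which the squared error vanishes has the following exponent. The first applicable line is meant.

| Minimal DFA of the target | Exponent |
|---|---|
| has a sink reachable from every state | $0$ |
| is synchronizing | $1$ |
| has only sinks as closed classes | $k$ |
| has only synchronizing closed classes | $k+1$ |
| any other | $(k-1)d+1$ for a computable $d\ge2$ |

We also identify the predictor between consecutive thresholds. For example, label a binary string $+1$ if its number of ones is divisible by ten, and $-1$ otherwise. As $\kappa$ grows through nonintegers, the limiting squared error with $n^\kappa$ examples is $0.36$ until $\kappa=3$, then $0.32$ until $\kappa=6$, then $0.16$ until $\kappa=11$, and then zero.

The reason is that a typical large automaton quickly loses its correlation with any fixed automaton, except through the last letters read. All other information comes from rare automata that lead the input into a small closed set of states. A set of $d$ states does this with probability about $n^{-(k-1)d-1}$. The main work is to show that nothing else contributes at any polynomial order.

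Several ingredients have precedents. The count of edges minus vertices also governs word measures on permutations (Puder and Parzanchevski, 2015). Small closed sets appear in Berlinkov's (2016) analysis of synchronization. Our exploration arguments are of the kind used for random digraphs by Bordenave et al. (2018) and Addario-Berry et al. (2020). Describing densities through the minimal ideal of a monoid is classical (Högnäs and Mukherjea, 2011; see also Berthé et al., 2025), and approximation by prefix and suffix tests was studied by Sin'ya (2023).

### 1.3 Outline of Paper

Section 2 fixes notation. Section 3 states the main theorems and classifies the exponents. Section 4 proves a mixing property of random automata, from which Section 5 derives the norm estimates. Sections 6 and 7 apply these to regression and to margins. Limitations and open questions follow in Sections 8 and 9.

## 2. Preliminaries

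Fix an alphabet $\Sigma$ with $k\ge2$ letters. We write $qx$ for the state reached from $q$ on reading $x$, and $\chi_L=2\mathbb 1_L-1$. A set of states is *closed* if no transition leaves it. A *closed class* is a minimal nonempty closed set, and a *sink* is a one-state closed class. An automaton is *synchronizing* if some word resets it, that is, sends all its states to one state.

A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The notation $\tilde O$ hides a power of $\log n$. Constants may depend on $k$ and on the fixed targets, but never on $n$ or the string length.

**The kernel.** There are $2^jj^{kj}$ DFAs on $[j]=\{1,\dots,j\}$ with initial state $q_0=1$. Let $K(x,y)$ be the fraction of those with $j\le n$ that accept both $x$ and $y$. Let $p_j(x,y)=\mathbf P(q_0x=q_0y)$ for a uniform transition function $\delta$ on $[j]$. Averaging over the accepting sets gives

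$$K=\frac14+\frac14\sum_{j\le n}\mu_jp_j,\qquad \mu_j=\frac{2^jj^{kj}}{\sum_{i\le n}2^ii^{ki}}. \tag{1}$$

Here $\mu_n\to1$, and $\sum_{j<n/2}\mu_j$ is negligible.

Write $\|\cdot\|_K$ for the reproducing kernel norm and $e_q$ for the standard basis of $\mathbb R^n$. Then $\|1\|_K\le2$. The kernel $p_n$ has feature map $x\mapsto e_{q_0x}$, so for large $n$ and any vectors $W_\delta\in\mathbb R^n$,

$$g(x)=\mathbf E\,W_\delta(q_0x)\quad\Longrightarrow\quad\|g\|_K^2\le8\,\mathbf E\|W_\delta\|_2^2. \tag{2}$$

**Random strings.** As in the experiments of Kontorovich and Nadler, $\mathcal D_\ell$ draws a Poisson length of mean $\ell$ and then uniform letters. Its expectation is written $E_\ell$. Concatenating independent draws from $\mathcal D_s$ and $\mathcal D_t$ gives $\mathcal D_{s+t}$. The state of an automaton is thus a Markov chain in continuous time $\ell$, and for a fixed automaton its law converges exponentially fast. Adding or deleting $o(\sqrt\ell)$ uniform letters changes $\mathcal D_\ell$ by $o(1)$ in total variation.

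A function $f:\Sigma^*\to\mathbb R$ is *regular* if it factors through a morphism $\varphi$ onto a finite monoid $S$. We use the same letter for the function on $S$. Put $\langle f,g\rangle=\lim_{\ell\to\infty}E_\ell[fg]$, and let $\mathcal H$ be the Hilbert space obtained by identifying functions at distance zero and completing. The functions on $S$ form a finite-dimensional subspace $\mathcal H_S$.

**Rows and columns.** We use the standard structure of the minimal ideal $I$ of $S$. It is partitioned into *rows* $sS$, and also into *columns* $Ss$, where $s\in I$. The row of $s$ meets the column of $s'$ in the group $sSs'$. The rows are the closed classes of $S$ under right multiplication.

Let $z$ have the limiting law of $\varphi(x)$. Its support is $I$, and a product of independent copies of $z$ has the same law as $z$. If $s$ lies in a row $\rho$, then $sz$ has the stationary law $\pi_\rho$ of that row. Symmetrically, the law of $zs'$ depends only on the column of $s'\in I$. Hence the law of $szs'$ depends only on the row of $s$ and the column of $s'$.

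Writing $uzv$ in law as $(uz_1)z_2(z_3v)$ now gives the following fact for all $u,v\in S$.

> $(\ast)$ The row and column of $uzv$ are independent, distributed as the row of $uz$ and the column of $zv$. Given both, the law of $uzv$ does not depend on $u$ or $v$.

## 3. Levels of Regular Languages

We call the following languages *patterns*. Here $u,v$ are arbitrary words, and $B$ is any strongly connected DFA with $d$ states.

| Pattern | $\Sigma^*$ | $\Sigma^*v$ | $u\Sigma^*v$ | $uL(B)$ |
|---|---|---|---|---|
| Level | $0$ | $1$ | $k+1$ | $(k-1)d+1$ |

Taking $d=1$ puts $u\Sigma^*$ at level $k$. Let $V_r\subseteq\mathcal H$ be the closed span of the indicators of patterns of level at most $r$, and let $\Pi_r$ be the orthogonal projection onto $V_r$. Lemma 3 will show that $\Pi_r$ preserves regularity.

Given independent $x_1,\dots,x_m\sim\mathcal D_\ell$, let $\hat f_\lambda$ minimize

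$$\sum_i(g(x_i)-f(x_i))^2+\lambda\|g\|_K^2$$

over $g$. For $\lambda=0$ we take the interpolant of least norm.

**Theorem 1** *Let $f$ be regular, let $r\ge0$ be an integer, and let $m=\lceil n^\kappa\rceil$ with $r<\kappa<r+1$. Suppose that $\ell=\ell(n)\ge\log^5n$ and that either*

*(a) $\lambda=0$ and $\ell\le n^{1/3}$, or*

*(b) $\lambda=\log n$.*

*Then $E_\ell(\hat f_\lambda-\Pi_rf)^2\to0$ in probability. In particular, the squared error tends to $\|f-\Pi_rf\|^2$. When $\ell\le n^{1/3}$, no choice of $\lambda\ge0$ has a smaller limiting error.*

The proof, in Section 6, rests on two matching estimates that we prove in Section 5.

**Theorem 2** *Let $\ell\ge\log^5n$.*

*(a) For every finite linear combination $g$ of patterns of level at most $r$, there are functions $g_n$ with $\|g_n\|_K^2=O(n^r)$ and $E_\ell(g_n-g)^2\to0$.*

*(b) If $h$ is regular and $h\perp V_r$, then for independent $x,y\sim\mathcal D_\ell$,*

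$$E[h(x)h(y)K(x,y)]=\tilde O(n^{-r-1}).$$

By the reproducing property and Cauchy–Schwarz, part (b) implies, uniformly in $g$, that

$$(E_\ell[hg])^2\le\|g\|_K^2\cdot\tilde O(n^{-r-1}). \tag{3}$$

We first reduce the projections to finite linear algebra. Given $f$ and $r$, enlarge $S$ so that $\varphi(x)$ also determines the action of $x$ on every $d$-state automaton with $(k-1)d+1\le r$.

**Lemma 3** *For such an $S$, the projection $\Pi_r$ maps $\mathcal H_S$ into itself. The space $V_r\cap\mathcal H_S$ is spanned by the following functions on $I$:*

- *the constants;*
- *the indicators of columns, if $r\ge1$;*
- *the products of a row indicator and a column indicator, if $r\ge k+1$;*
- *the functions $\mathbb 1_\rho\mathbb 1_{L(B)}$, where $\rho$ is a row and $B$ is a strongly connected $d$-state DFA with $(k-1)d+1\le r$.*

**Proof** A long random prefix has its image in $I$ with probability close to one, and it then determines the row of the whole word. Likewise, a long suffix determines the column. Each listed function is therefore a limit of sums of patterns of the stated level.

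Let $\Pi_S$ be the orthogonal projection onto $\mathcal H_S$. We check that it sends each pattern of level at most $r$ into the listed span. For the first three kinds, this follows from $(\ast)$ and

$$\langle h,\mathbb 1_{u\Sigma^*v}\rangle=k^{-|uv|}E\,h(uzv),\qquad h\in\mathcal H_S. \tag{4}$$

If $B$ has initial state $b$ and accepting set $F$, then

$$\langle h,\mathbb 1_{uL(B)}\rangle=k^{-|u|}E\big[h(uz_1z_2)\mathbb 1\{bz_1z_2\in F\}\big].$$

Fix $z_1$ and put $s=uz_1$. These two elements share a column, so $z_1=s's$ for some $s'\in S$. The expectation over $z_2$ is therefore

$$E\big[h(z)\mathbb 1\{(bs')z\in F\}\mid z\in sS\big].$$

This is a multiple of the inner product of $h$ with a function of the fourth kind.

Thus $\Pi_S$ preserves $V_r$. Being self-adjoint, it commutes with $\Pi_r$, and both claims follow. ■

Define $\operatorname{lev}(L)$ as the least $r$ with $\chi_L\in V_r$. By Theorem 1, this is the sample exponent of $L$.

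**Theorem 4** *The level of a regular language is computable and is given by the table in Section 1.2. In its last line, $d$ is at most the size of the largest closed class. Every star-free language has level at most $k+1$.*

**Proof** Let $A$ be the minimal DFA, with initial state $q_A$, and let $S$ also act on $A$. Then $q_AI$ is the union of the closed classes. Regard $\chi=\chi_L$ as a function on $I$.

By minimality, $\chi$ is constant exactly when the only closed class is a sink. It depends only on the row exactly when all closed classes are sinks.

It depends only on the column exactly when $\chi(us)=\chi(s)$ for all $u\in S$ and $s\in I$. Replacing $s$ by $sv$ and using minimality turns this into $q_Aus=q_As$, which says that every $s\in I$ resets $A$. Resets form an ideal, so this holds exactly when $A$ is synchronizing.

Similarly, $\chi$ depends only on the row and column exactly when $q_Asus'=q_Ass'$ for all $s,s'\in I$ and $u\in S$. This says that every closed class is synchronizing. The condition holds for star-free languages, since their syntactic monoids have only trivial subgroups.

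If $\chi\in V_k$, Lemma 3 writes it as a function of the row plus a function of the column. Every row meets every column and $\chi$ takes at most two values, so one summand is constant. These observations establish the first four lines of the table. In the remaining case, a pattern with $d\ge2$ is needed.

Finally, a long prefix leads into a closed class with probability close to one. Hence $\chi$ is a limit of combinations of patterns $uL(B)$ with $B$ a closed class of $A$, which bounds $d$. The law of $z$ is rational and computable, so Lemma 3 decides membership in each $V_r$. ■

## 4. Mixing in a Random Automaton

Theorem 2(b) concerns events of polynomially small probability, so mixing with probability $1-o(1)$ would not suffice. We show that small closed sets are the only obstruction up to any prescribed order.

Fix $S$ and $r$, and put $j=|S|+1$ and $M=2(j+r+2)$. For a uniform $\delta$ on $[n]$, let $Z$ be the set of states from which fewer than $M$ states are reachable. This set is closed.

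**Lemma 5** *There is a constant $c>0$ such that the following event $\mathcal G$ has probability $1-O(n^{-r-1})$.*

*Take any $q_1,\dots,q_j\notin Z$, not necessarily distinct, and any pairs $s_i,s_i'\in I$ with $s_i'$ in the row of $s_i$. Then there are at least $cn$ states $q$ such that, for every $i$, some word $w$ satisfies*

$$q_iw=q,\qquad s_i\varphi(w)=s_i',\qquad\big||w|-\log_kn\big|\le1/c.$$

**Proof** Fix the $q_i,s_i,s_i'$. By a union bound, it suffices to show that, with probability $1-O(n^{-j-r-1})$, either some $q_i$ lies in $Z$ or the conclusion holds.

Let $\varepsilon>0$ be a small constant, and put

$$D=\lfloor\log_k\varepsilon n\rfloor,\qquad D_0=\lceil3\log_k\log n\rceil.$$

Explore breadth first from $\{q_1,\dots,q_j\}$, revealing the transitions out of states of depth less than $D$. A transition is a *collision* if its endpoint has already been seen. The other transitions form a forest.

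The probability of at least $M/2$ collisions out of depths below $D_0$ is $\tilde O(n^{-j-r-2})$. For $D_0<a\le D$, the number of collisions out of depth $a-1$ is dominated by a binomial variable with parameters $jk^a$ and $2jk^a/n$. By Chernoff's bound, it is at most

$$12j^2k^{2a}/n+\log^2n$$

except with negligible probability. Assume that none of these exceptional events occurs and that no $q_i$ lies in $Z$.

*Finding disjoint trees.* Call a state *dirty* if it is the source of a collision out of depth below $D_0$, or an ancestor of such a source. A dirty state whose successors are all dirty is either such a source or a branch point of the dirty forest. There are fewer than $M$ states of these two kinds.

At least $M$ states lie within $M-1$ steps of $q_i$. So $q_i$ reaches, within $M$ steps, a state that is not dirty. Below that state, the forest is a full $k$-ary tree down to depth $D_0$. We can therefore choose distinct states $v_1,\dots,v_j$ at depth $M+j$, none of them dirty, with $v_i$ reachable from $q_i$ in at most $2M+j$ steps.

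A collision out of depth $a-1$ removes at most $k^{D-a}$ of the $k^{D-M-j}$ potential descendants of $v_i$ at depth $D$. The total loss is at most

$$k^D\sum_{a=D_0+1}^D\left(\frac{12j^2k^a}{n}+\frac{\log^2n}{k^a}\right)\le k^D\left(24j^2\varepsilon+\frac1{\log n}\right).$$

For small $\varepsilon$, each $v_i$ thus has at least $c_1n$ descendants at depth $D$, where $c_1>0$ is constant. These sets are disjoint, and their outgoing transitions are unrevealed.

*Making the trees meet.* For each such descendant $q_iw$, with $w$ following the path just constructed, choose a nonempty word $y$ with $|y|\le|S|$ and $s_i\varphi(wy)=s_i'$. Treat the descendants one at a time. Reveal the path along $y$ except for its last transition, and abandon it if it meets a state already seen.

At most $(2+|S|)j\varepsilon n$ states are ever seen. For small $\varepsilon$, each path therefore survives with conditional probability at least $1/2$. Except with exponentially small probability, at least $c_1n/3$ paths survive for each $i$.

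Their last transitions are distinct and unrevealed. A given state is hit by one of them for every $i$ with probability at least $(1-e^{-c_1/3})^j$. Changing one transition changes the number of such states by at most one, so the bounded differences inequality completes the proof. ■

Put $\tau=\log_kn$, $N=\lceil\log^3n\rceil$ and $t=N\tau$. Then $\ell\ge5t$ for large $n$. Let $P^s$ and $\widetilde P^s$ be the transition matrices induced by $\mathcal D_s$ on $[n]$ and on $[n]\times S$. Let $\omega$ be the uniform law on $[n]$.

Each word in Lemma 5 has $\mathcal D_\tau$-probability $\Omega(1/(n\sqrt{\log n}))$. With $\theta=1/\log n$, we obtain two facts on $\mathcal G$.

1. For $q,q'\notin Z$, the laws $e_qP^\tau$ and $e_{q'}P^\tau$ can be coupled to agree with probability at least $\theta$.
2. For $q\notin Z$ and $s$ in a row $\rho$, the joint chain started at $(q,s)$ has, at time $\tau$, a law that dominates $\theta\,\nu\otimes\pi_\rho$ for some probability measure $\nu\le\omega/c$.

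For the second fact, take all $(q_i,s_i)=(q,s)$ and let $s_i'$ run through $\rho$.

Now run $N$ rounds of duration $\tau$. In each round, split off the product part from the mass that is outside $Z$ and has not been split off before. On $\mathcal G$, for any start $(q,s)\in[n]\times\rho$, the law at time $t$ takes the form

$$\sum_{i<N}(\nu_i\otimes\pi_\rho)\widetilde P^{i\tau}+\zeta+\xi. \tag{5}$$

All terms are nonnegative, $\nu_i\le\omega/c$, and $\zeta$ is carried by $Z\times\rho$. The mass of $\xi$ is at most $(1-\theta)^N$, which is negligible. The first marginal of the sum over $i$ is dominated by

$$\bar\omega=c^{-1}\sum_{i<N}\omega P^{i\tau}.$$

It remains to estimate the effect of $Z$. Given $\delta$, let $\eta_d$ be the probability that the chain from $q_0$ lies, at time $3t$, in a closed set of size between $d$ and $2M$. Put $\beta=\|\bar\omega P^{2t}\|_2$.

**Lemma 6** *For fixed $d\ge1$, we have $\mathbf P(Z\ne\emptyset)=O(1/n)$ and*

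$$\mathbf E\eta_d=\tilde O(n^{-(k-1)d-1}),\qquad\mathbf E\beta^2=\tilde O(n^{-1}),\qquad\mathbf E[\eta_1\beta^2]=\tilde O(n^{-k-1}).$$

**Proof** A given $d$-set $C$ is closed with probability $(d/n)^{kd}$. Summing over sets gives the first bound. Only $O(n^{d-1})$ of the $d$-sets contain $q_0$. For any other $C$, given that it is closed, a word $w$ leads from $q_0$ into $C$ with probability at most $d|w|/n$. This bounds $\mathbf E\eta_d$.

Next, $c^2\beta^2$ is a sum of $N^2$ terms. Each is the probability that two independent walks, with uniform starts and durations at most $3t$, end together. Reveal the first walk. The second must start in or enter the set of states already seen, which has probability $\tilde O(1/n)$ on average.

For the last bound, first condition on $C$ being closed and reveal the walk from $q_0$. Add $C$ and that walk to the seen states. The same argument then supplies an additional factor $\tilde O(1/n)$. ■

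## 5. Norm Estimates

We begin with a way to represent small automata exactly. A *partial DFA* rejects any word that requires a missing transition.

**Lemma 7** *If a fixed partial DFA has $a$ states, all accessible, and $b$ transitions, then its language $L$ satisfies $\|\mathbb 1_L\|_K^2=O(n^{b-a+1})$.*

**Proof** Let $\mathcal E$ be the event that $\delta$ contains a copy of the partial DFA rooted at $q_0$, and that no other transition enters the copy. By accessibility the copy is unique, so

$$\mathbf P(\mathcal E)=(n-1)\cdots(n-a+1)\,n^{-b}(1-a/n)^{kn-b}=\Theta(n^{a-1-b}).$$

On $\mathcal E$, let $W_\delta$ be $1/\mathbf P(\mathcal E)$ times the indicator of the accepting states of the copy. Otherwise let it be zero. A walk that leaves the copy never returns, so (2) applies with $g=\mathbb 1_L$. ■

**Proof [of Theorem 2(a)]** It suffices to treat one pattern. Constants have bounded norm. For $uL(B)$, apply Lemma 7 with $a=|u|+d$ and $b=|u|+kd$.

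*Suffixes.* Let $v$ be nonempty and put $\gamma=e^{-k|v|}$. Call $q$ *marked* if, for every nonempty prefix $v'$ of $v$, the state $qv'$ has exactly one incoming transition. Let $W_\delta$ be $\gamma^{-1}$ times the indicator of $\{qv:q\text{ marked}\}$. The function $g_n$ given by (2) is bounded and has squared norm $O(n)$.

Suppose $|x|\ge|v|$. Following the unique incoming transitions backwards shows that $g_n(x)=0$ unless $x=x'v$. In that case,

$$g_n(x)=\psi(x')/\gamma,\qquad\psi(x')=\mathbf P(q_0x'\text{ is marked}).$$

We must therefore show that $E_\ell|\psi-\gamma|\to0$.

Put $D=\lceil2\log_k\log n\rceil$. We may take $x'=yw$, with $y\sim\mathcal D_\ell$ and $w$ uniform in $\Sigma^D$. Call $q$ *clean* if the distinct prefixes of words in $\Sigma^Dv$ lead from $q$ to distinct states.

Condition on $q$ being clean and on those states. The events that $qw$ is marked, for $w\in\Sigma^D$, say that disjoint sets of $|v|$ states are missed by the remaining $kn-\tilde O(1)$ transitions. Each has probability $\gamma+o(1)$. Indicators that disjoint sets of bins are empty are negatively associated, so Hoeffding's bound applies to their sums (Dubhashi and Ranjan, 1998). For fixed $\varepsilon>0$ and any given $U\subseteq\Sigma^D$, it follows that

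$$\Big|\sum_{w\in U}\big(\mathbb 1\{qw\text{ marked}\}-\gamma\big)\Big|\le\varepsilon k^D$$

for all clean $q$ simultaneously, except with negligible probability.

For each $y$, apply this to $U=\{w:\psi(yw)>\gamma\}$ and to its complement. These sets do not depend on $\delta$. We obtain

$$k^{-D}\sum_w|\psi(yw)-\gamma|\le2\varepsilon+o(1)+2\mathbf P(q_0y\text{ is not clean}).$$

Now apply (5), with trivial $S$, to the last $t$ time units of $y$. On $\mathcal G\cap\{Z=\emptyset\}$, which has probability $1-o(1)$, the law of $q_0y$ is dominated by $\bar\omega$ up to negligible mass. The expected $\bar\omega$-mass of states that are not clean is $\tilde O(1/n)$, since reaching one requires a collision among $\tilde O(1)$ revealed transitions. This proves the suffix case.

*Prefixes with suffixes.* Take the event $\mathcal E$ of Lemma 7 for a path labeled $u$ that ends in a sink. It has probability $\Theta(n^{-k})$. Given the copy, the other $n'=n-|u|-1$ states carry a uniform automaton, and the transitions leaving the path enter it at independent uniform states.

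On $\mathcal E$, use the suffix vector of this smaller automaton, divided by $\mathbf P(\mathcal E)$, and use zero otherwise. The resulting function has squared norm $O(n^{k+1})$ and vanishes on $u\Sigma^*$. If $x$ leaves the path with $y$ still unread, its value is $g_{n'}(y)$. It therefore converges in mean square to $\mathbb 1_{\Sigma^*v}-\mathbb 1_{u\Sigma^*v}$. Subtract it from $g_n$. ■

**Proof [of Theorem 2(b)]** Let $h$ factor through $S$. Its values outside $I$ have negligible effect, and $E_\ell h$ is negligible. Put

$$\sigma(h)=E_\ell[h(x)e_{q_0x}]\in\mathbb R^n.$$

Then $E[h(x)h(y)p_n(x,y)]=\mathbf E\|\sigma(h)\|_2^2$. It suffices to bound this by $\tilde O(n^{-r-1})$, because the bound can then be applied in (1) to each size between $n/2$ and $n$. Since $\|\sigma(h)\|_1=O(1)$, we may work on $\mathcal G$. We omit negligible errors below.

*Step 1. Suppose that $h$ is also orthogonal to every $u\Sigma^*v$.* At time $t$, the second coordinate of the joint chain lies in $I$. Apply (5) to the next $t$ time units. A product term $\nu\otimes\pi_\rho$, followed by an independent word $y$, contributes

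$$\sum_q\nu(q)\,E_y\big[(E_z\,h(szy))\,e_{qy}\big],\qquad s\in\rho.$$

By (4), this is zero.

The remaining mass lies in $Z$. By time $3t$ it has entered closed classes, since there are only finitely many automata with fewer than $M$ states. Let $d_0\ge1$ be least with $(k-1)d_0+1>r$. The mass in classes of size at least $d_0$ is at most $\eta_{d_0}$, and

$$\mathbf E\eta_{d_0}^2\le\mathbf E\eta_{d_0}=\tilde O(n^{-r-1}).$$

Consider instead unit mass at $(q,\varphi(u))$, where $q$ lies in a smaller class $B$. Its contribution to a coordinate $q'\in B$ is

$$E_{\ell-3t}\big[h(uy)\mathbb 1\{qy=q'\}\big].$$

As the duration grows, this converges to $k^{|u|}\langle h,\mathbb 1_{uL(B)}\rangle=0$, where $B$ starts at $q$ and accepts at $q'$. There are finitely many cases and convergence is exponential, so the contribution is negligible.

This proves the theorem for $r\ge k+1$.

*Step 2. Suppose that $r\le k$.* Let $h_0$ be the conditional expectation of $h(z)$ given its row and column. By $(\ast)$ and (4), the difference $h-h_0$ satisfies the hypotheses of Step 1 with $r=k$.

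The row and column are independent and $h_0$ has mean zero. Thus $h_0$ is a finite sum of terms of the forms $a$, $b$ and $ab$, where $a$ is a centered function of the row and $b$ is a centered function of the column. The term $b$ is absent if $r\ge1$, and the term $a$ is absent if $r=k$. It remains to prove that

$$\mathbf E\|\sigma(b)\|_2^2=\tilde O(n^{-1}),\quad\mathbf E\|\sigma(a)\|_2^2=\tilde O(n^{-k}),\quad\mathbf E\|\sigma(ab)\|_2^2=\tilde O(n^{-k-1}). \tag{6}$$

We treat these together by allowing $a=1$ or $b=1$. Define

$$\alpha=E_t[a(x)e_{q_0x}],\qquad T(q,q')=E_t[b(x)\mathbb 1\{qx=q'\}].$$

The first $t$ time units determine the row and the last $t$ determine the column. Hence $\sigma(ab)=\alpha P^{\ell-2t}T$, and since $\ell\ge5t$,

$$\|\sigma(ab)\|_2\le\|\alpha P^t\|_1\cdot\max_q\|e_qP^{2t}T\|_2. \tag{7}$$

Both factors are $O(1)$. Let $\eta\le\eta_1$ be the probability that the chain from $q_0$ is in $Z$ at time $3t$.

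If $a$ is centered, the positive and negative parts of $\alpha$ have equal mass, and each is dominated by a constant times $e_{q_0}P^t$. Couple them for $N$ rounds using Fact 1 of Section 4. They fail to meet only if one enters $Z$ or all $N$ attempts fail. The first factor in (7) is therefore $O(\eta)$.

Suppose that $b$ is centered. Let $\mathcal B$ be the event that $Z$ contains a closed class other than a sink. Off $\mathcal B$, equation (5) splits $e_qP^{2t}$ into a part dominated by $\bar\omega P^t$ and a part on sinks. At a sink $q'$, the vector $e_{q'}T=(E_tb)e_{q'}$ is negligible. Also, $|T|$ is entrywise at most a constant times $P^t$. The second factor in (7) is therefore $O(\beta+\mathbb 1_{\mathcal B})$.

Finally, $\eta\mathbb 1_{\mathcal B}\le\eta_2$. Indeed, adjoining the class that witnesses $\mathcal B$ to the states reachable from a point of $Z$ gives a closed set of size between $2$ and $2M$. All three bounds in (6) now follow from Lemma 6, using $\eta^2\le\eta$ and $2k-1\ge k+1$. ■

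## 6. The Learning Curve

To treat interpolation, we show that the kernel supplies its own ridge penalty. The proof uses the top term of a Hoeffding (1948) decomposition.

Call a sample *good* if its lengths lie in $[\ell/2,2\ell]$ and no two of its words share a factor of length $\lceil\log^2n\rceil$. When $\log^5n\le\ell\le n^{1/3}$, a sample of polynomial size is good except with negligible probability.

**Lemma 8** *In this range of $\ell$, uniformly over good samples of a given polynomial size, the matrix $Q=(p_n(x_i,x_j))$ has off-diagonal entries $o(1)$ and satisfies $Q\succeq(1-o(1))\mathrm{Id}$.*

**Proof** Put $\varepsilon=5\ell^2/n$. With probability $1-O(\varepsilon)$, the distinct prefixes of two sample words lead to distinct states. This bounds the off-diagonal entries.

Call a pair (state, letter) a *slot*. A *trail* for $x=a_1\cdots a_p$ is any sequence of states $q_0,q_1,\dots,q_p$, beginning at the initial state, whose slots $(q_{i-1},a_i)$ are distinct. Define

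$$\Psi_x=\sum_{\text{trails}}\ \prod_{i=1}^p\left(\mathbb 1\{\delta(q_{i-1},a_i)=q_i\}-\frac1n\right)e_{q_p},\qquad C_{xy}=\mathbf E[\Psi_x\cdot e_{q_0y}].$$

The difference $e_{q_0x}-\Psi_x$ is a sum of terms that each depend on fewer than $p$ slots, and $\Psi_x$ is orthogonal to every such term. Hence $\mathbf E[\Psi_x\cdot\Psi_y]$ equals $C_{xy}$ when $|x|=|y|$, and is zero otherwise.

To estimate $C_{xy}$, reveal the walk of $y$ and let $\Gamma$ be its graph. It has at least $i$ collisions with probability at most $\varepsilon^i$. Trails using a slot outside $\Gamma$ have conditional mean zero. The other trails that end at $q_0y$ stay among the states of $\Gamma$.

Call a step of such a trail *false* if it disagrees with $\delta$. The trail is determined by the positions and endpoints of its false steps, and each false step contributes a factor $-1/n$. Trails with $j$ false steps thus have total absolute weight at most $\varepsilon^j$. If $x=y$ and there is no collision, the trail with no false step has weight $(1-1/n)^p$. Therefore $C_{xx}=1+O(\varepsilon)$.

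Now let $x\ne y$, and suppose that $\Gamma$ has $i$ collisions. At most $2i$ of its edges enter $q_0$ or a state of in-degree at least two. At most $2i$ leave a state of out-degree at least two, because edges outnumber states by $i-1$ and at most one state has out-degree zero. At any other state with an outgoing edge, the walk of $y$ first uses that edge immediately after first using the incoming edge.

Cut a trail after each false step, and between consecutive true steps that meet at one of these exceptional states. With $j$ false steps, this gives at most $4i+j+1$ pieces. Each piece spells a factor of $y$ followed by at most one letter. Since the sample is good,

$$\ell/2\le(4i+j+1)\lceil\log^2n\rceil.$$

Thus $i$ or $j$ exceeds $\log^2n$, and $C_{xy}$ is negligible.

Both $C$ and the Gram matrix of the $\Psi_x$ are therefore $\mathrm{Id}+o(1)$ in operator norm. For any vector $v$, Cauchy–Schwarz gives

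$$(v^\top Cv)^2\le\mathbf E\Big\|\sum_iv_i\Psi_{x_i}\Big\|_2^2\cdot v^\top Qv,$$

which proves the claim. ■

**Proof [of Theorem 1]** Put $g=\Pi_rf$ and $h=f-g$. Draw $m+1$ words, and write $\mathbf f,\mathbf g,\mathbf h$ for the vectors of values on them. In case (a), all expectations below are restricted to good samples.

Let $A$ be the Gram matrix of $K$ plus $\lambda\,\mathrm{Id}$. In both cases we can write

$$A=\lambda'\mathrm{Id}+\tfrac14\mathbf 1\mathbf 1^\top+R,\qquad R\succeq0,\qquad\max_{i,j}|R_{ij}|=o(\lambda').$$

In case (b), take $\lambda'=\lambda$. In case (a), equation (1) and Lemma 8 allow $\lambda'=1/4-o(1)$.

Put $W=\lambda'A^{-1}$, so that $0\prec W\preceq\mathrm{Id}$. By the Schur complement formula, the predictor trained without $x_i$ satisfies

$$\hat f^{(i)}(x_i)=f(x_i)-(W\mathbf f)_i/W_{ii}. \tag{8}$$

We need three estimates.

*First, $W_{ii}\to1$ uniformly.* We have $\lambda'/W_{ii}=\min\{v^\top Av:v_i=1\}$. Setting the other coordinates to $-1/m$ bounds this by $(1+o(1))\lambda'$.

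*Second, $E\|W\mathbf g\|_2^2=o(m)$.* For any $\varepsilon>0$, Theorem 2(a) gives $g_n$ with $\|g_n\|_K^2=O(n^r)$ and $E_\ell(g-g_n)^2\le\varepsilon$ for large $n$. Then

$$\|W\mathbf g_n\|_2^2\le\lambda'\mathbf g_n^\top A^{-1}\mathbf g_n\le\lambda'\|g_n\|_K^2=o(m),$$

while $E\|W(\mathbf g-\mathbf g_n)\|_2^2\le\varepsilon(m+1)$.

*Third, $E\|\mathbf h-W\mathbf h\|_2^2=o(m)$.* The sample mean $\bar h$ satisfies $E\bar h^2=O(1/m)$, so it suffices to treat $\mathbf h'=\mathbf h-\bar h\mathbf 1$. Since $(\mathrm{Id}-W)^2\preceq W^{-1}-\mathrm{Id}$,

$$\|\mathbf h'-W\mathbf h'\|_2^2\le\frac{\mathbf h'^\top R\mathbf h'}{\lambda'}\le\frac{2\mathbf h^\top R\mathbf h+2\bar h^2\,\mathbf 1^\top R\mathbf 1}{\lambda'}.$$

The second term and the diagonal part of the first have expectation $o(m)$. Off the diagonal, $R_{ij}=K(x_i,x_j)-1/4$. By Theorem 2(b), these entries contribute at most $\tilde O(m^2n^{-r-1})=o(m)$ in expectation.

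Substituting in (8) gives $E\sum_i(\hat f^{(i)}(x_i)-g(x_i))^2=o(m)$. By exchangeability, the expectation of the term $i=m+1$ tends to zero. In case (a), a good training sample has $\|\hat f_0\|_K^2=O(m)$, so test words that spoil goodness contribute negligibly. Markov's inequality now gives the stated convergence.

For the last assertion, $\|\hat f_\lambda\|_K^2\le\|\hat f_0\|_K^2=O(m)$ for all $\lambda\ge0$ on a good sample. By (3), $E_\ell[h\hat f_\lambda]\to0$ uniformly in $\lambda$. Hence

$$E_\ell(f-\hat f_\lambda)^2\ge2E_\ell[h(f-\hat f_\lambda)]-E_\ell h^2=\|h\|^2-o(1).\qquad■$$

**Remark 9** *Read with a pseudoinverse, the method* `Regress` *of Kontorovich and Nadler is least-norm least squares for their sampled kernel. Theorem 1 offers an asymptotic explanation of its good behavior: for the exact kernel, interpolation has the same limiting error as the best ridge penalty.*

## 7. Margins

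We now drop the input distribution. Let $\Delta_n(L)$ be the intrinsic margin of $L$ over all of $\Sigma^*$, divided by the radius of the embedding. Since $K(x,x)=1/2$, for $n\ge n_0(L)$ we have

$$\Delta_n(L)^{-2}=\tfrac12\min\{\|g\|_K^2:\chi_Lg\ge1\text{ on }\Sigma^*\}.$$

A *group language* is one recognized by a morphism $\varphi$ onto a finite group $G$. Let $Y_d$ be the span of the indicators of cosets of subgroups of $G$ of index at most $d$.

**Lemma 10** *If $d\ge1$ and $(k-1)d+1\le r\le(k-1)(d+1)$, then $\Pi_r$ acts on functions on $G$ as the orthogonal projection onto $Y_d$.*

**Proof** The coset automata show that $Y_d\subseteq V_r$. Let $h$ be a function on $G$ orthogonal to $Y_d$. Since $z$ is uniform on $G$, equation (4) shows that $h$ is orthogonal to every $u\Sigma^*v$.

Let $B$ be strongly connected, with at most $d$ states and initial state $b$. Then $H=\{\varphi(w):bw=b\}$ is a subgroup, and each set $C_q=\{\varphi(w):bw=q\}$ is a right coset of $H$. These sets cover $G$, so $H$ has index at most $d$.

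The chain $(bx,\varphi(x))$ is irreducible on $\bigcup_q\{q\}\times C_q$ and commutes with left multiplication by $H$. Its stationary law is therefore uniform on each fiber. Thus $\langle h,\mathbb 1_{uL(B)}\rangle$ is a combination of averages of $h$ over the sets $\varphi(u)C_q$. These are cosets of a conjugate of $H$, so the averages vanish. ■

For $G=\mathbb Z/D\mathbb Z$, the lemma says that a character of order $d\ge2$ is learned at level $(k-1)d+1$. The indicator of a residue involves every character, so counting modulo $D\ge2$ has level $(k-1)D+1$. For $D=10$, each nontrivial character has squared coefficient $0.04$ in $\chi_L$. There is one character of order two, and four each of orders five and ten. This gives the example in Section 1.2.

**Theorem 11** *Every regular language satisfies $\Delta_n(L)^{-2}=O(n^{(k-1)n_0(L)+1})$. Moreover, up to a power of $\log n$:*

*(a) this bound is tight for every group language other than $\emptyset$ and $\Sigma^*$;*

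*(b) $\Delta_n(L)^{-2}$ has order $n^k$ whenever $L=U\Sigma^*$ with $\emptyset\ne U\subsetneq\Sigma^p$.*

**Proof** A separator at size $n_0$ is a fixed linear combination of DFAs with at most $n_0$ states, so Lemma 7 gives the general bound. It also gives the upper bound in (b), since each $u\Sigma^*$ has squared norm $O(n^k)$.

For the lower bounds, suppose that a regular $h$ satisfies $h\perp V_r$, $\|h\|>0$ and $h\chi_L\ge0$. Every $g$ with $\chi_Lg\ge1$ has $E_\ell[hg]\ge E_\ell|h|=\Omega(1)$. By (3), $\|g\|_K^2$ is at least $n^{r+1}$ divided by a power of $\log n$.

In (b), take $h=\mathbb 1_L-|U|k^{-p}$ and $r=k-1$.

In (a), put $d=n_0-1\ge1$. No $g\in Y_d$ has $\chi_Lg>0$ everywhere, since automata with at most $d$ states would then separate $L$. Gordan's theorem of the alternative gives a nonzero function $h$ on $G$ with $h\perp Y_d$ and $h\chi_L\ge0$. By Lemma 10, we may take $r=(k-1)n_0$. ■

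Part (b) includes the parity languages in Section 8.3 of Kontorovich and Nadler (2009). Each of them has normalized margin $n^{-1+o(1)}$, whichever nonempty set of positions defines it.

## 8. Limitations

The target is fixed while $n$ grows, and the constants may depend heavily on it. For instance, most large DFAs are synchronizing (Berlinkov, 2016; Nicaud, 2016) and so have level at most one. This does not make them easy to learn when their size is comparable to $n$.

Our lower bounds concern this kernel at a given large $n$. A learner that selects a smaller size, as the algorithms of Kontorovich and Nadler may, can avoid them. The bounds measure the cost of overestimating the number of states.

Finally, Theorem 1 concerns squared error. Vanishing squared error implies vanishing classification error, but the converse can fail because a very small prediction may still have the right sign (Muthukumar et al., 2021). We prove no sample lower bound for classification error.

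## 9. Discussion

The kernel built from large automata does not rank languages by the size of their minimal DFA. Suffixes of any fixed length cost one power of $n$, and prefixes of any fixed length cost $k$. Only memory that must be updated throughout the string has an exponent that grows with its number of states. Three questions remain.

1. What is the distribution-free margin exponent of an arbitrary regular language? Strings of density zero matter here, and the spaces $V_r$ do not detect them.
2. What is the limiting predictor when $m$ is a constant multiple of $n^r$?
3. Does classification error have its own staircase, and are its thresholds integers?
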